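# Junction-tree mixtures are near-optimal linear programs for knowledge integration on every fixed scheme

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *Fitting a joint distribution to inconsistent low-dimensional tables is a convex problem. It is usually solved on a junction tree, which can be far larger than the tables. We ask whether another convex formulation can be smaller. Fix any scheme of tables, and allow arbitrary alphabets and structural zeros. We prove that every convex program that has constraints of bounded dimension and describes the consistent inputs can be replaced by a mixture of junction trees, at a polylogarithmic cost in size. For tables without structural zeros we also determine the trade-off between the size of such a program and its accuracy, and we show that semidefinite programs can at best take about the cube root of the size. As a consequence, a class of schemes with boundedly many variables per table has polynomial-size linear or semidefinite relaxations of every accuracy if and only if it is fractionally treewidth-fragile. No complexity assumption is used. The constants depend on the scheme and on the accuracy.*

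KEYWORDS: *Knowledge integration, Marginal problem, Junction tree, Extended formulations, Inconsistent data*

## 1. Introduction

The subject of this paper is the cost of *knowledge integration*, that is, of building a joint distribution from tables $P_1,\dots,P_k$ that may contradict each other. The variables are indexed by $V=\{1,\dots,n\}$, and variable $v$ takes values in a finite set $\mathbb X_v$ with at least two elements. Table $P_j$ is a distribution of the variables in a nonempty set $E_j\subseteq V$. We call $(E_1,\dots,E_k)$ the *scheme* and assume $\bigcup_jE_j=V$. The input set $\mathcal P=(P_1,\dots,P_k)$ is *consistent* if its members are marginals of one distribution.

Vomlel [VOM 04] proposed to integrate inconsistent tables by minimizing a convex criterion, the I-aggregate. His algorithm GEMA, like the space-saving form of iterative proportional fitting [JIR 95], runs on a junction tree. Its cost is governed by the number of cells in the cliques of that tree. We ask whether this cost belongs to the method or to the problem, and how much of it an approximate answer can save.

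EXAMPLE 1. — Take tables $P_1(X_1,X_2)$, $P_2(X_2,X_3)$, $P_3(X_1,X_3)$ with equal weights, and let each variable have $N$ values. The input has $3N^2$ cells, but the junction tree has $N^3$. A cheap substitute is to compare the one-dimensional marginals. Every input that passes this test can be fitted with I-aggregate at most $\log\frac32$. We will see that, as $N\to\infty$, no linear program with $N^{2.99}$ inequalities that accepts all consistent inputs guarantees a smaller constant.

We write $\mathbb X^S=\prod_{v\in S}\mathbb X_v$ and $\mathbb X=\mathbb X^V$. A superscript $S$ also denotes the restriction of a configuration, the projection of a set, and the marginal of a distribution. Table $j$ has a prescribed nonempty set $\mathbb Y_j\subseteq\mathbb X^{E_j}$ of allowed cells, and its other cells are *structural zeros*. The tables are *full* if there are no structural zeros. Put
$$m=\sum_j|\mathbb Y_j|,\qquad \Omega=\{x\in\mathbb X: x^{E_j}\in\mathbb Y_j\text{ for all }j\}.$$
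For $x\in\Omega$, the marginals of the point mass at $x$ form an input set $\mathcal P_x$.

DEFINITION 2. — *Let $w_j\ge0$ be weights with sum 1, and let $I$ denote I-divergence. The minimal I-aggregate is*
$$\Psi(\mathcal P)=\min_Q\sum_jw_j\,I(P_j\parallel Q^{E_j}),$$
*where $Q$ ranges over the distributions on $\mathbb X$.*

REMARK 3. — Logarithms are natural. We abbreviate $\hat s=s\log^n(3s)$. Unless stated otherwise, $c\ge1$ denotes a constant that depends only on $n$, $k$, and the parameters $d$, $\delta$ introduced below. It never depends on the alphabets, the structural zeros or the weights.

Junction trees are known to give linear descriptions of the consistent inputs [WAI 08]. For binary variables, lower bounds exponential in the treewidth are known for complete graphs [FIO 15] and for graphs in a proper minor-closed class [ABO 19]; see also [FAE 22]. For arbitrary graphs and large alphabets, Marx [MAR 10] obtained a conditional time bound for constraint satisfaction that loses a logarithm in the exponent. Exact exponents are known for monotone and semiring circuits [KOM 23, FAN 24], but those bounds do not apply to convex programs.

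We obtain the optimal size, up to a factor $c\log^n(3s)$, for every scheme and every pattern of structural zeros, among all programs with constraints of bounded dimension. The constant $c$ grows very fast with $n$. The results therefore concern a fixed scheme with large tables, and they do not replace the bounds for binary variables.

Section 2 defines the programs. Section 3 extends Vorob'ev's theorem on local consistency, and Section 4 transfers this extension to arbitrary programs. The main results are Theorem 17 on exact integration, in Section 5, and Theorem 20 on approximate integration, in Section 6. Proofs are collected in the appendix.

## 2. Convex programs for knowledge integration

DEFINITION 4. — *The unknowns of a program are the $m$ entries of an input set $\mathcal P$ and a finite auxiliary vector $z$. The program requires each $P_j$ to be a distribution, and it may contain any number of linear equations. In addition:*

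- *a $d$-convex program has $s_0$ constraints $L_a(\mathcal P,z)\in\Gamma_a$, where $L_a$ is affine and $\Gamma_a\subseteq\mathbb R^d$ is any convex set;*
- *a semidefinite program requires an affine symmetric matrix $L(\mathcal P,z)$ of order $s_0$ to be positive semidefinite.*

*The size of the program is $s=m+s_0$. Let $\mathcal K$ be the set of those $\mathcal P$ that are feasible for some $z$. The program is a relaxation if $\mathcal K$ contains all consistent input sets. It is exact if $\mathcal K$ contains these and no others. Its tolerance is $\sup_{\mathcal P\in\mathcal K}\Psi(\mathcal P)$.*

REMARK 5. — Linear programs are 1-convex. A constraint $t\ge p\log(p/q)$ has dimension 3, and second-order cones split into cones of dimension 3. So programs built from I-divergences and Euclidean norms are covered.

Programs that represent the function $\Psi$ are covered too. Suppose the least feasible value of an unknown $t$ always lies between $\Psi(\mathcal P)-\varepsilon$ and $\Psi(\mathcal P)$. Adding the constraint $t\le0$ then gives a relaxation of tolerance at most $\varepsilon$.

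We use a form of the factorization principle of Yannakakis [YAN 91] and of Gouveia, Parrilo and Thomas [GOU 13].

LEMMA 6. — *Consider a relaxation of size $s$, a nonempty set $\Omega'\subseteq\Omega$, and affine functions $\Phi_\omega$ that are nonnegative on $\mathcal K$. Put $M(x,\omega)=\Phi_\omega(\mathcal P_x)$ for $x\in\Omega'$.*

*(a) If the program is $d$-convex, $M$ is a sum of $s+1$ entrywise nonnegative matrices of rank at most $d+1$.*

*(b) If it is semidefinite, $M(x,\omega)=\operatorname{Tr}(A_xB_\omega)$ for positive semidefinite matrices of order at most $s+1$.*

## 3. Local consistency and decomposable covers

DEFINITION 7. — *A family $\mathcal C$ of subsets of $V$ is decomposable if its members can be arranged in a tree in which those containing any given variable form a subtree. It is a cover of $F\subseteq\{1,\dots,k\}$ if each $E_j$, $j\in F$, lies in a member of $\mathcal C$.*

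*A complex is a nonempty family of subsets of $V$ closed under taking subsets. It is decomposable if its maximal members form a decomposable family. Distributions $(\mu_S)_{S\in\mathcal A}$ on a complex $\mathcal A$ are locally consistent if $\mu_S^T=\mu_T$ whenever $T\subseteq S$.*

Two classical facts will be needed [VOR 62, BEE 83].

**(F1)** Nonnegative measures on the members of a decomposable family that agree on all intersections, including their total masses, are marginals of one measure.

**(F2)** If a complex is not decomposable, there is a set $U$ with $|U|\ge3$ of one of two kinds. The nonempty members of the complex inside $U$ are either all nonempty proper subsets of $U$, or the vertices and edges of a cycle through $U$.

Our constructions use auxiliary alphabets $\mathbb L_v=\mathbb F_2^{q_v}$, whose elements we call *labels*. We put $\mathbb L=\prod_v\mathbb L_v$.

THEOREM 8. — *On every complex $\mathcal A$ there is a locally consistent family $(\mu_S)$ of distributions of labels such that, for every $\sigma\in\mathbb L$, the complex*
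$$\Delta(\sigma)=\{S\in\mathcal A:\mu_S(\sigma^S)>0\}$$
*is contained in a decomposable subcomplex of $\mathcal A$. The numbers $q_v$ are bounded by a function of $n$.*

REMARK 9. — Let $\mathcal A$ contain all $E_j$. By Theorem 8 and (F1), local consistency on $\mathcal A$ forces the tables to be consistent, for all alphabets, exactly when $\mathcal A$ contains a decomposable cover of all tables.

When $\mathcal A$ is generated by the scheme, this is Vorob'ev's theorem [VOR 62]. The case of all sets of a given size is treated in [ATS 07, CAR 22]. The analogue for relations is the tree projection theorem [SAG 93]. Our proof borrows from [HOD 03, HUB 22] the idea of removing bad configurations by repeated finite covers.

For semidefinite programs we need distributions with linear structure. Let
$$\mathcal A_B=\{S\subseteq V:|\mathbb X^S|\le B\}.$$
The next lemma applies the parity construction of [ATS 07] to many subfamilies of tables at once.

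LEMMA 10. — *Let $\mathcal A_B$ contain all $E_j$. There is a locally consistent family $(\mu_S)$ on $\mathcal A_{B^3}$, with $q_v\le n2^k$, in which each $\mu_S$ is uniform on an affine subspace. Moreover, for every $\sigma\in\mathbb L$ the set $\{j:\mu_{E_j}(\sigma^{E_j})>0\}$ has a decomposable cover in $\mathcal A_{B^3}$.*

## 4. From local consistency to arbitrary programs

DEFINITION 11. — *A set $\Omega'\subseteq\mathbb X$ is $\mathcal A$-scattered if $\{v:x_v=y_v\}\in\mathcal A$ for all distinct $x,y\in\Omega'$.*

REMARK 12. — If $V\notin\mathcal A_B$, then $\mathbb X$ has an $\mathcal A_B$-scattered subset with more than $B/2^n$ elements. To see this, take an inclusion-maximal one. Every configuration agrees with one of its elements on a set outside $\mathcal A_B$. Each element accounts in this way for less than a fraction $2^n/B$ of $\mathbb X$.

A *labelling* $\omega$ consists of maps $\omega_v:\mathbb X_v\to\mathbb L_v$. We write $\omega(x)=(\omega_v(x_v))_v$. Expectations over $\omega$ and over $\sigma\in\mathbb L$ refer to uniform distributions. A function on $\mathbb L$ is *$\mathcal A$-local* if it depends only on $\sigma^S$ for some $S\in\mathcal A$.

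LEMMA 13. — *Let $0<\eta\le1\le\Lambda$. Let $f:\mathbb L\to[0,1]$ and $D:\mathbb L\to[-\Lambda,\Lambda]$ satisfy $\mathbb E[Df]\le-\eta$. Let $\Omega'$ be $\mathcal A$-scattered, and put $M(x,\omega)=f(\omega(x))$ for $x\in\Omega'$. Assume one of the following.*

*(a) $M$ has the form in Lemma 6(a), and $\mathbb E[Dg]\ge0$ for every nonnegative $\mathcal A$-local $g$.*

*(b) $M$ has the form in Lemma 6(b), and $\mathbb E[Dg^2]\ge0$ for every sum $g$ of $\mathcal A$-local functions.*

*Then $|\Omega'|\le c\hat s$, where $c$ depends only on $n,d,\eta,\Lambda$.*

Part (a) adapts the entropy argument of Chan, Lee, Raghavendra and Steurer [CHA 16]. Part (b) adapts the polynomial approximation and degree reduction of Lee, Raghavendra and Steurer [LEE 15]. We need these arguments for arbitrary scattered sets and with no loss in the exponent of $s$, so we give them in full.

Together with Section 3, the lemma shows that a small program accepts an input whose tables can be satisfied only in decomposable groups.

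THEOREM 14. — *Let $0<\delta<1$, and let the complex $\mathcal A$ contain all $E_j$. Consider a $d$-convex relaxation of size $s$. Suppose that $\Omega$ has an $\mathcal A$-scattered subset with more than $c\hat s$ elements. Then there are $\mathcal P\in\mathcal K$ and sets $R_j\subseteq\mathbb X^{E_j}$ such that*

*(i) $P_j(R_j)\ge1-\delta$ for all $j$;*

*(ii) for every $y\in\mathbb X$, the set $\{j:y^{E_j}\in R_j\}$ has a decomposable cover in $\mathcal A$.*

*For a semidefinite relaxation and $\mathcal A=\mathcal A_B$, the same holds with the covers in (ii) taken in $\mathcal A_{B^3}$.*

## 5. Exact knowledge integration

When the tables have structural zeros, it can pay to use different junction trees for different configurations.

DEFINITION 15. — *A junction-tree mixture is a partition of $\Omega$ into sets $\Omega_i$, each with a decomposable cover $\mathcal C_i$ of all tables. Its cost is $\sum_i\sum_{C\in\mathcal C_i}|\Omega_i^C|$. The least cost is denoted by $J$.*

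Call a complex *deficient* if it contains all $E_j$ but no decomposable cover of all tables. The next lemma uses a greedy argument that appears in [ABO 17].

LEMMA 16. — *Suppose that, for every deficient $\mathcal A$, all $\mathcal A$-scattered subsets of $\Omega$ have at most $b$ elements. Then $J\le c(m+b)$.*

We can now state the first main result.

THEOREM 17. — *Let the scheme, the alphabets and the structural zeros be arbitrary.*

*(a) There is an exact linear program of size $m+J$.*

*(b) Every exact $d$-convex program of size $s$ satisfies*
$$m+J\le c\,s\log^n(3s).$$

*(c) Let the tables be full. Then $J$ is within a factor $c$ of the least value of $\sum_{C\in\mathcal C}|\mathbb X^C|$ over decomposable covers $\mathcal C$ of all tables. Every exact semidefinite program of size $s$ satisfies $J\le c\hat s^{\,3}$.*

The sum in (c) is the quantity that governs the cost of GEMA in [VOM 04]. For full tables with $N$-valued variables, the optimal size of a $d$-convex program is therefore $N^{\mathrm{tw}+1}$ up to a polylogarithmic factor, where tw is the treewidth of the scheme.

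For sparse tables the exponent is the *entropic width*
$$\mathrm{ew}=\sup_Q\ \frac{\min_{\mathcal C}\max_{C\in\mathcal C}H(Q^C)}{\max_jH(Q^{E_j})}.$$
Here $H$ is entropy and $\mathcal C$ ranges over the decomposable covers of all tables. The supremum is over all finite alphabets and all $Q$ for which the denominator is positive.

COROLLARY 18. — *Fix a scheme and $d$. In the worst case over alphabets and structural zeros with $|\mathbb Y_j|\le N$ for all $j$, the smallest exact $d$-convex program has size $N^{\mathrm{ew}+o(1)}$ as $N\to\infty$.*

The same exponent governs semiring circuits [FAN 24]. It lies between the adaptive width and the submodular width, and these two are bounded on the same classes of schemes [MAR 13]. So the exponent is bounded on a class exactly when the submodular width is.

## 6. Approximate knowledge integration

In this section the tables are full. A simple way to save work is to omit a random set of tables, so that the rest fit on a small junction tree. The loss is measured by an entropy of a convex corner in the sense of [CSI 90].

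DEFINITION 19. — *For a complex $\mathcal A$ containing all $E_j$, put*
$$\gamma(\mathcal A)=\min_F\sum_jw_j\log\frac1{\Pr(j\in F)}.$$
*The minimum is over random sets $F\subseteq\{1,\dots,k\}$ that always have a decomposable cover in $\mathcal A$.*

A uniformly random singleton shows that $\gamma(\mathcal A)\le\log k$. The second main result says that random omission is essentially the best that a $d$-convex program can do.

THEOREM 20. — *Let the tables be full.*

*(a) If $\mathcal A$ contains all $E_j$, local consistency on $\mathcal A$ defines a linear relaxation of size $m+\sum_{S\in\mathcal A}|\mathbb X^S|$ and tolerance at most $\gamma(\mathcal A)$. For $\mathcal A=\mathcal A_B$ its size is at most $cB$. For any input set $\mathcal P$, minimization over this relaxation yields a joint distribution $Q$ with*
$$\sum_jw_jI(P_j\parallel Q^{E_j})\le\Psi(\mathcal P)+\gamma(\mathcal A).$$

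*(b) Let $\delta>0$ and $B=c\hat s$. Every $d$-convex relaxation of size $s$ has tolerance at least $\gamma(\mathcal A_B)-\delta$. Every semidefinite relaxation of size $s$ has tolerance at least $\gamma(\mathcal A_{B^3})-\delta$.*

EXAMPLE 21. — Take all two-dimensional tables on $n$ variables with $N$ values, with equal weights. Let $t$ be an integer with $2\le t<n$, and let $t<u<t+1$. As $N\to\infty$, the best tolerance of a $d$-convex relaxation of size at most $N^u$ tends to
$$\log\frac{\binom n2}{(t-1)n-\binom t2}.$$
Indeed, the denominator is the largest number of edges in a graph of treewidth $t-1$. Jensen's inequality bounds $\gamma$ from below, and a randomly relabelled extremal graph attains the bound. Example 1 is the case $n=3$, $t=2$.

DEFINITION 22. — *A class of schemes is fragile if for every $\varepsilon>0$ there is $t$ with the following property. Each scheme in the class has a random set $F$ with $\Pr(j\in F)\ge1-\varepsilon$ for all $j$, which always has a decomposable cover by sets of at most $t$ variables.*

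This is the form, for tables, of Dvořák's fractional treewidth-fragility [DVO 16]. Planar graphs and grids of any fixed dimension are fragile, and bounded-degree expanders are not. Romero, Wrochna and Živný [ROM 23] derive approximation schemes for maximum constraint satisfaction from fragility and ask whether it is necessary. For convex relaxations the answer is yes.

COROLLARY 23. — *Consider a class of schemes with full tables of at most $r$ variables each.*

*(a) If the class is fragile, then for every $\varepsilon>0$ there is $t$ such that all its schemes, with any alphabets and weights, have linear relaxations of size at most $m+(1+m)^t$ and tolerance at most $\varepsilon$.*

*(b) If it is not fragile, there is $\varepsilon>0$ with the following property. For all $u$ and $d$ there are a scheme in the class and weights such that, for $N$-valued variables and all large $N$, every $d$-convex or semidefinite relaxation of size at most $N^u$ has tolerance greater than $\varepsilon$.*

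## 7. Conclusions

For a fixed scheme, no exact reformulation with convex constraints of bounded dimension saves more than a polylogarithmic factor over a mixture of junction trees. For full tables, random omission of tables gives the optimal trade-off between size and accuracy in the same model.

These are bounds on convex formulations, and they do not exclude faster algorithms of other kinds. We do not know whether semidefinite programs achieve any polynomial saving. Nor do we know how far the constants can be reduced; our proof of Theorem 8 makes them grow like a tower in $n$.

## A. Proofs

PROOF OF LEMMA 6. — Count the $m$ nonnegativity conditions among the constraints, as extra diagonal entries in case (b). For each $x\in\Omega'$ fix a feasible point $p_x=(\mathcal P_x,z_x)$. Restrict the program to the affine hull of these points, on which all its equations hold.

(a) Replace each $\Gamma_a$ by the polytope $\operatorname{conv}\{L_a(p_x):x\in\Omega'\}\subseteq\Gamma_a$. The new feasible set is a nonempty polyhedron on which $\Phi_\omega\ge0$. By Farkas' lemma, on the affine hull,
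$$\Phi_\omega=\lambda_\omega+\sum_{a=1}^s\varphi_{a,\omega}\circ L_a,$$
where $\lambda_\omega\ge0$ and $\varphi_{a,\omega}$ is affine and nonnegative on the $a$-th polytope. Evaluating at the points $p_x$ gives the claim.

(b) Let $\bar p$ be the average of the $p_x$. The range of $L(\bar p)$ contains that of every $L(p_x)$, hence that of $L(p)$ for every $p$ in the affine hull. Restrict $L$ to this range. Then $\bar p$ is strictly feasible. Semidefinite duality gives $\Phi_\omega=\lambda_\omega+\operatorname{Tr}(B'_\omega L)$ with $\lambda_\omega\ge0$ and $B'_\omega\succeq0$. Take $A_x=1\oplus L(p_x)$ and $B_\omega=\lambda_\omega\oplus B'_\omega$. ■

PROOF OF THEOREM 8. — First let $\Delta$ be any complex that is not decomposable. We construct a locally consistent family $(\nu_S)_{S\in\Delta}$, with labels in $\mathbb F_2^n$, such that
$$\text{no }\xi\text{ satisfies }\nu_S(\xi^S)>0\text{ for all }S\in\Delta.\qquad[1]$$
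Number the labels $1,2,\dots$, and take $U$ from (F2). Variables outside $U$ always get label 1.

- In the first case of (F2), the labels on $S\cap U$ form a uniformly random injection into $\{1,\dots,|U|-1\}$.
- In the second case, each label on $U$ is uniform in $\{1,2\}$. The two labels differ on one chosen edge of the cycle and are equal on every other edge.

Both families are locally consistent. Property [1] follows from the pigeonhole principle in the first case and from parity in the second.

We now build $(\mu_S)$ in rounds, starting with one label per variable. Suppose a locally consistent family has been built. For every $\tau\in\mathbb L$ with $\Delta(\tau)$ not decomposable, choose a family $\nu^\tau$ on $\Delta(\tau)$ satisfying [1]. The new label of $v$ consists of an old label $\sigma_v$ and one entry $\xi_{\tau,v}\in\mathbb F_2^n$ for each such $\tau$.

To sample the new distribution on $S$, first draw $\sigma^S$ from $\mu_S$. For each $\tau$ put
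$$S_\tau=\{v\in S:\sigma_v=\tau_v\}.$$
This set belongs to $\Delta(\tau)$, because $\tau^{S_\tau}=\sigma^{S_\tau}$ has positive probability. Independently for each $\tau$, draw $(\xi_{\tau,v})_{v\in S_\tau}$ from $\nu^\tau_{S_\tau}$, and give the remaining entries label 1. For $T\subseteq S$ we have $T_\tau=T\cap S_\tau$. So the new family is locally consistent.

Let $\sigma'$ be a tuple of new labels with old part $\tau$. Then $\Delta(\sigma')\subseteq\Delta(\tau)$. Suppose $\Delta(\tau)$ is not decomposable. Every $S\in\Delta(\sigma')$ has $S_\tau=S$, and hence $\nu^\tau_S(\xi_\tau^S)>0$. By [1], the inclusion is then strict.

Perform $2^n$ rounds. A final tuple and its successive old parts give a chain
$$\mathcal A=\Delta_0\supseteq\Delta_1\supseteq\dots\supseteq\Delta_{2^n}.$$
Each of these complexes has between 1 and $2^n$ members, so some inclusion is not strict. Hence some $\Delta_i$ is decomposable, and it contains $\Delta_{2^n}$. ■

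PROOF OF LEMMA 10. — Call $F$ *bad* if it has no decomposable cover in $\mathcal A_{B^3}$. Fix a bad $F$. Let $G$ be the graph on $V$ that joins two variables when they lie in a common $E_j$ with $j\in F$. Every clique of a graph lies in a bag of any tree decomposition. So $G$ has no tree decomposition with all bags in $\mathcal A_{B^3}$.

We use the following theorem [SEY 93]. Suppose a graph has no tree decomposition with bags of at most $T$ vertices. Then one can assign to each set $S$ of at most $T$ vertices a component $\beta(S)$ of the graph with $S$ deleted, so that $\beta(S')\subseteq\beta(S)$ whenever $S\subseteq S'$.

Put $a_v=\lfloor K\log|\mathbb X_v|\rfloor$ and $T=\lfloor K\log B^3\rfloor$. For large $K$, all $a_v$ are positive, and $\sum_{v\in S}a_v\le T$ holds exactly for $S\in\mathcal A_{B^3}$. Replace each $v$ by a clique of $a_v$ copies, joining all copies of adjacent vertices.

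The new graph has no tree decomposition with bags of at most $T$ vertices. Otherwise we could decompose $G$, with bags in $\mathcal A_{B^3}$, by placing $v$ in those bags that contain all its copies. The theorem therefore gives components $\beta(S)$ of $G-S$, for $S\in\mathcal A_{B^3}$, that decrease as $S$ grows.

Choose $v_0\in\beta(\emptyset)$. It is not isolated, since $\beta(\{v_0\})\subseteq\beta(\emptyset)\setminus\{v_0\}$. A label of $v$ assigns a bit to each edge at $v$, with odd sum if $v=v_0$ and even sum otherwise. Identify this affine space affinely with $\mathbb F_2^{q_v}$. No tuple of labels agrees at the two ends of every edge, because the sum of all its bits is odd.

Given $S$, choose $u\in\beta(S)$. Draw uniformly an assignment of bits to the edges that has the prescribed parity at every vertex except $u$. One exists, namely the indicator of a path from $v_0$ to $u$. Let $\mu_S$ be the distribution of the resulting labels on $S$. It is uniform on an affine subspace.

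This distribution does not depend on $u$, because flipping the bits along a path inside $\beta(S)$ changes no label on $S$. For $S\subseteq S'$ we may use the same $u\in\beta(S')$ for both sets. So the family is locally consistent.

If $\mu_{E_j}(\sigma^{E_j})>0$, then $\sigma$ agrees on all edges inside $E_j$. Hence this cannot hold for all $j\in F$. Finally, take the independent product of these families over all bad $F$. For the product, the set $\{j:\mu_{E_j}(\sigma^{E_j})>0\}$ is never bad. ■

PROOF OF LEMMA 13. — The coordinates of $\omega$ are indexed by pairs $(v,a)$ with $a\in\mathbb X_v$. Identify $x$ with the set of coordinates $\{(v,x_v):v\in V\}$. For a set $U$ of coordinates put $S_U(x)=\{v:(v,x_v)\in U\}$. If $U$ has at most $\ell$ coordinates for each variable, then
$$|\{x\in\Omega':S_U(x)\notin\mathcal A\}|\le(1+\ell)^n.\qquad[2]$$
Indeed, such an $x$ is determined by $x\cap U$, because $\Omega'$ is scattered. Also, $\omega(x)$ is uniform on $\mathbb L$, so every $x\in\Omega'$ satisfies
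$$\mathbb E_\omega[D(\omega(x))M(x,\omega)]\le-\eta.\qquad[3]$$

*Case (a).* Put $\varepsilon=\eta/(5\Lambda)$. Write $M=\sum_aM_a$ and $u_a(x)=\mathbb E_\omega M_a(x,\omega)$, so that $\sum_au_a(x)\le1$. In each row discard the terms with $u_a(x)\le\varepsilon/(s+1)$. The remaining functions $M_a(x,\cdot)/u_a(x)$ are probability densities bounded by $(s+1)/\varepsilon$.

For fixed $a$, these densities lie on the unit sphere of a subspace of $L^1$ of dimension at most $d+1$. A maximal $\varepsilon$-separated set of them has at most $(3/\varepsilon)^{d+1}$ elements. Let $\mathcal Q$ be the union of such sets over $a$. Then $|\mathcal Q|\le cs$. Every row of $M$ is within $2\varepsilon$ in $L^1$ of a nonnegative combination of members of $\mathcal Q$ with total weight at most 1.

Fix $q\in\mathcal Q$. Let $\kappa(U)$ be the I-divergence of its marginal $q^U$ from the uniform distribution, so that $0\le\kappa(U)\le\log((s+1)/\varepsilon)$. Start with $U=\emptyset$. While some $x$ has $\kappa(U\cup x)>\kappa(U)+\varepsilon^2$, replace $U$ by $U\cup x$. The process stops at a set $U_q$ after at most
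$$\ell=\varepsilon^{-2}\log\big((s+1)/\varepsilon\big)$$
steps.

By the chain rule, for every $x$ the divergence of $q^{U_q\cup x}$ from the product of $q^{U_q}$ and a uniform distribution is at most $\varepsilon^2$. By Pinsker's inequality, the density of $\omega(x)$ under $q$ is then within $2\varepsilon$ in $L^1$ of a density that depends only on the variables in $S_{U_q}(x)$. Hence
$$\mathbb E_\omega[q(\omega)D(\omega(x))]\ge-2\varepsilon\Lambda\quad\text{whenever }S_{U_q}(x)\in\mathcal A.$$

Suppose $|\Omega'|>|\mathcal Q|(1+\ell)^n$. By [2], some $x$ has $S_{U_q}(x)\in\mathcal A$ for all $q$. For this $x$ the left side of [3] is at least $-4\varepsilon\Lambda>-\eta$, a contradiction.

*Case (b).* Restrict the matrices to the range of $\sum_xA_x$ and apply a congruence, so that the average of the $A_x$ is the identity $\mathrm{Id}$, of order $r\le s+1$. Then $\operatorname{Tr}B_\omega\le1$. The set
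$$\Omega''=\{x\in\Omega':\operatorname{Tr}A_x\le2r\}$$
contains at least half of $\Omega'$. Put
$$Y(\omega)=\frac1{|\Omega'|}\sum_{x\in\Omega''}D(\omega(x))A_x.$$
Its eigenvalues lie in $[-\Lambda,\Lambda]$. By [3], $\mathbb E\operatorname{Tr}(YB_\omega)\le-\eta/2$. Since $\operatorname{Tr}(YB_\omega)\ge\min(0,\lambda_{\min}(Y))$, the matrix $Y$ has an eigenvalue at most $-\eta/4$ with probability at least $\eta/(4\Lambda)$.

For a positive integer $\ell$, let $Z=(\mathrm{Id}-Y/\Lambda)^\ell$ and $W=\mathbb E\operatorname{Tr}Z^2$. Let $W_1$ be the contribution to $W$ of the eigenvalues of $Y$ above $-\eta/8$. Then
$$W\ge\frac\eta{4\Lambda}\Big(1+\frac\eta{4\Lambda}\Big)^{2\ell},\qquad W_1\le r\Big(1+\frac\eta{8\Lambda}\Big)^{2\ell}.$$
Choose $\ell\le c\log(3s)$ so that $W_1\le\eta W/(32\Lambda)$. It follows that
$$\mathbb E\operatorname{Tr}(YZ^2)\le-\frac\eta8(W-W_1)+\Lambda W_1\le-\frac\eta{16}W.\qquad[4]$$

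Expand $Z$ in the characters of $\omega$. Each character that occurs involves a set $U$ with at most $\ell$ coordinates per variable. Write $Z=Z'_x+Z''_x$, where $Z'_x$ collects the terms with $S_U(x)\in\mathcal A$. Using the Frobenius norm, put
$$W'=\frac1{|\Omega'|}\sum_{x\in\Omega''}\mathbb E\|A_x^{1/2}Z'_x\|^2,\qquad W''=\frac1{|\Omega'|}\sum_{x\in\Omega''}\mathbb E\|A_x^{1/2}Z''_x\|^2.$$
Parseval's identity gives $W'+W''\le W$. Together with [2] and $A_x\preceq2r\,\mathrm{Id}$, it also gives
$$W''\le\theta W,\qquad\theta=2r(1+\ell)^n/|\Omega'|.$$

Once the coordinates outside $x$ are fixed, each entry of $A_x^{1/2}Z'_x$ is a sum of $\mathcal A$-local functions of $\omega(x)$. Thus $\mathbb E[D(\omega(x))\|A_x^{1/2}Z'_x\|^2]\ge0$. Expanding the square and applying the Cauchy–Schwarz inequality, we get
$$\begin{aligned}\mathbb E\operatorname{Tr}(YZ^2)&=\frac1{|\Omega'|}\sum_{x\in\Omega''}\mathbb E\big[D(\omega(x))\|A_x^{1/2}Z\|^2\big]\\&\ge-\Lambda\big(2\sqrt{W'W''}+W''\big)\ \ge\ -3\Lambda\sqrt\theta\,W.\end{aligned}$$
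Comparison with [4] yields $\sqrt\theta\ge\eta/(48\Lambda)$. This is the required bound on $|\Omega'|$. ■

PROOF OF THEOREM 14. — Take $(\mu_S)$ from Theorem 8 in the $d$-convex case and from Lemma 10 in the semidefinite case. Let $\chi$ be a character of $\mathbb L$. If $\chi$ depends only on a set $S$ for which $\mu_S$ is defined, let $\hat\mu(\chi)$ be its mean under $\mu_S$. By local consistency this does not depend on $S$. Otherwise put $\hat\mu(\chi)=0$.

Let $D=\sum_\chi\hat\mu(\chi)\chi$. Then $|D|\le|\mathbb L|\le c$. If $g$ depends only on such a set $S$, then $\mathbb E[Dg]$ is the mean of $g$ under $\mu_S$. This gives the condition on $D$ in Lemma 13(a).

For the condition in Lemma 13(b) we follow [GRI 01, SCH 08]. For $\mathcal A_B$-local characters write $\chi\sim\chi'$ if $\hat\mu(\chi\chi')\ne0$. Any three such characters depend on a common set $S\in\mathcal A_{B^3}$. Since $\mu_S$ is uniform on an affine subspace, a character with nonzero mean is constant under $\mu_S$. So $\sim$ is an equivalence relation, and within the class of $\chi_0$,
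$$\hat\mu(\chi\chi')=\hat\mu(\chi\chi_0)\,\hat\mu(\chi'\chi_0).$$
The matrix $(\hat\mu(\chi\chi'))$ is therefore block diagonal with positive semidefinite blocks. This is the required condition.

Put $\eta=\delta/k$ and
$$R_j^\omega=\{y\in\mathbb X^{E_j}:\mu_{E_j}(\omega(y))>0\},\qquad\Phi_\omega(\mathcal P)=\frac1k\sum_j\big(1-P_j(R_j^\omega)\big)-\eta.$$
For every $\omega$ the sets $R_j^\omega$ satisfy (ii). If $\Phi_\omega(\mathcal P)<0$ for some $\omega$ and some $\mathcal P\in\mathcal K$, then (i) holds too, and we are done.

Otherwise Lemma 6 applies to the given scattered set $\Omega'$. We have $\Phi_\omega(\mathcal P_x)=f(\omega(x))$, where
$$f(\sigma)=\frac1k\,\big|\{j:\mu_{E_j}(\sigma^{E_j})=0\}\big|-\eta.$$
Here $0\le f\le1$, because $\mathcal P_x\in\mathcal K$ and $\omega(x)$ takes every value in $\mathbb L$. Moreover $\mathbb E[Df]=-\eta$. Lemma 13 gives $|\Omega'|\le c\hat s$, contrary to the assumption. ■

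PROOF OF LEMMA 16. — For each deficient $\mathcal A$ choose an inclusion-maximal $\mathcal A$-scattered set $\Omega_{\mathcal A}\subseteq\Omega$. Let $\mathcal L$ be the list of all restrictions of allowed cells and of members of these sets. Then $|\mathcal L|\le c(m+b)$.

For $x\in\Omega$, the family $\mathcal A(x)=\{S:x^S\in\mathcal L\}$ is a complex containing all $E_j$. Suppose it is deficient, so that $V\notin\mathcal A(x)$. By maximality, $x$ agrees with a member of $\Omega_{\mathcal A(x)}$, possibly itself, on a set $S\notin\mathcal A(x)$. But then $x^S\in\mathcal L$, a contradiction.

Hence each $\mathcal A(x)$ contains a decomposable cover of all tables. Choose one for each $x$, and partition $\Omega$ according to this choice. There are at most $2^{2^n}$ parts, and each costs at most $|\mathcal L|$. ■

PROOF OF THEOREM 17. — (a) Take a mixture of cost $J$. For each $i$ and each $C\in\mathcal C_i$ introduce a nonnegative measure on $\Omega_i^C$. Require measures with the same $i$ to agree on intersections, including their total masses. They then determine a measure on each $E_j$. Require $P_j$ to be the sum of these measures over $i$.

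By (F1), every feasible input set is consistent. Conversely, a joint distribution of a consistent input set is supported on $\Omega$. Its restrictions to the $\Omega_i$ give a feasible point.

(b) Let $\mathcal A$ be deficient, and suppose $\Omega$ has an $\mathcal A$-scattered subset with more than $c\hat s$ elements. Apply Theorem 14 with $\delta=1/(2k)$. Since the program is exact, the resulting $\mathcal P$ has a joint distribution. By (i) and the union bound, some $y$ has $y^{E_j}\in R_j$ for all $j$. By (ii), $\mathcal A$ is not deficient, a contradiction. Lemma 16 now gives $J\le c(m+\hat s)$, and $m\le s\le\hat s$.

(c) Merging parts that have the same cover does not increase the cost. So some part of an optimal mixture contains at least a fraction $2^{-2^n}$ of $\mathbb X$. Its projections fill at least the same fraction of each $\mathbb X^C$. This proves the first claim.

For the second, let $B=2^nc\hat s$, with $c$ from Theorem 14 for $\delta=1/(2k)$. All $E_j$ lie in $\mathcal A_B$, since $m\le s$. If $V\in\mathcal A_B$, then $J\le B$. Otherwise Remark 12 and the argument of (b) give a decomposable cover of all tables in $\mathcal A_{B^3}$. Then $J\le2^nB^3$. ■

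PROOF OF COROLLARY 18. — By Theorem 17 it suffices to estimate $m+J$. Note that $\mathrm{ew}\ge1$ and $m\le kN$.

Let $\mathcal A$ be deficient, and let $Q$ be uniform on an $\mathcal A$-scattered set $\Omega'\subseteq\Omega$. Then $H(Q^{E_j})\le\log N$. Every decomposable cover of all tables has a member $C\notin\mathcal A$, and for it $H(Q^C)=\log|\Omega'|$. Hence $|\Omega'|\le N^{\mathrm{ew}}$. Lemma 16 gives $J\le cN^{\mathrm{ew}}$.

For the lower bound, fix $Q$ with rational probabilities whose ratio $\rho$ in the definition of ew is close to the supremum. Put $h=\max_jH(Q^{E_j})$. Let $K$ be the largest multiple of a common denominator of $Q$ with $e^{Kh}\le N$. Use the alphabets $(\mathbb X_v)^K$. Let $T$ be the set of sequences of $K$ configurations with empirical distribution $Q$, and put $\mathbb Y_j=T^{E_j}$. The standard estimates for types give
$$e^{KH(Q^S)-O(\log K)}\le|T^S|\le e^{KH(Q^S)}.$$
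In particular $|\mathbb Y_j|\le N$, and $T\subseteq\Omega$.

After merging parts with the same cover, some part of an optimal mixture contains at least a fraction $2^{-2^n}$ of $T$. By symmetry, the fibres of $T\to T^C$ have equal size. So this part projects onto at least the same fraction of each $T^C$. Thus $J\ge N^{\rho-o(1)}$. ■

PROOF OF THEOREM 20. — (a) The unknowns are locally consistent distributions on the sets $\mathbb X^S$, $S\in\mathcal A$, with $P_j$ the one on $E_j$. This gives the stated size.

Let $\mathcal P'\in\mathcal K$, and let the random set $F$ attain $\gamma(\mathcal A)$. By (F1), for each value of $F$ there is a joint distribution $Q_F$ with marginals $P'_j$ for $j\in F$. The mixture $Q=\mathbb E\,Q_F$ satisfies $Q^{E_j}\ge\Pr(j\in F)\,P'_j$. Hence, for every input set $\mathcal P$,
$$\sum_jw_jI(P_j\parallel Q^{E_j})\le\sum_jw_jI(P_j\parallel P'_j)+\gamma(\mathcal A).$$
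Taking $\mathcal P=\mathcal P'$ bounds the tolerance. For general $\mathcal P$, choose $\mathcal P'\in\mathcal K$ to minimize the sum on the right. Its minimum is at most $\Psi(\mathcal P)$, because $\mathcal K$ contains all consistent input sets.

(b) Let $h$ be the binary entropy function. Choose $0<\delta'\le\frac12$ with $\delta'\log k+h(\delta')\le\delta$. Let $B=2^nc\hat s$, with $c$ from Theorem 14 for $\delta'$. If $V\in\mathcal A_B$, both values of $\gamma$ are zero and there is nothing to prove. Otherwise Remark 12 and Theorem 14 provide $\mathcal P\in\mathcal K$ and sets $R_j$.

Let $Q$ be any joint distribution. Draw $y$ from $Q$, and put $F=\{j:y^{E_j}\in R_j\}$. Then $\Pr(j\in F)=Q^{E_j}(R_j)$. Merging cells into $R_j$ and its complement cannot increase I-divergence. So (i) gives
$$I(P_j\parallel Q^{E_j})\ge(1-\delta')\log\frac1{\Pr(j\in F)}-h(\delta').$$
By (ii), $F$ is admissible in Definition 19 for $\mathcal A_B$, or for $\mathcal A_{B^3}$ in the semidefinite case. With the corresponding $\gamma\le\log k$, we conclude that
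$$\Psi(\mathcal P)\ge(1-\delta')\gamma-h(\delta')\ge\gamma-\delta.\qquad■$$

PROOF OF COROLLARY 23. — (a) Apply Definition 22 with $1-e^{-\varepsilon}$, taking $t\ge r$. The complex of all sets of at most $t$ variables then has $\gamma\le\varepsilon$. Its number of cells is at most $(1+\sum_v|\mathbb X_v|)^t\le(1+m)^t$. Now use Theorem 20(a).

(b) Suppose Definition 22 fails for $2\varepsilon$. Choose an integer $t\ge\max(r,3u+1)$ and a scheme for which it fails with this $t$. By the minimax theorem there are weights such that $\sum_{j\in F}w_j<1-2\varepsilon$ for every $F$ that has a decomposable cover by sets of at most $t$ variables.

Since $\log(1/a)\ge1-a$, we get $\gamma(\mathcal A_{N^t})>2\varepsilon$ for $N$-valued variables. If $s\le N^u$ and $N$ is large, then $(c\hat s)^3\le N^t$. Enlarging the complex cannot increase $\gamma$. So Theorem 20(b), with $\delta=\varepsilon$, gives tolerance greater than $\varepsilon$. ■
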